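# A short proof of the multilevel cost bound for approximate Bayesian computation at fixed resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel approximate Bayesian computation estimates a posterior distribution function from samples taken at several acceptance thresholds. Given weak, strong and cost exponents $\alpha,\beta,\gamma$ with $\beta<\gamma$, Warne, Baker and Simpson state that a maximum-norm error of order $h$ costs $O(h^{-2-(\gamma-\beta)/\alpha}\log h^{-1})$. In this study, we derive this cost, without the logarithm, from the additivity of variance and the Cauchy–Schwarz inequality. The proof covers the unsmoothed estimator on a randomly translated grid of fixed spacing. It also covers the estimator with a fixed smoothing width, uniformly on a box and up to its smoothing bias. Some qualification is necessary: we give an example in which the three rate assumptions hold and the unrestricted statement fails. For arbitrary grids of polynomial size, we prove the original bound under the pointwise variance estimate used in the original derivation.

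# Author Summary

The accuracy of an estimated distribution function is often measured by its largest error, and the largest of many random errors is awkward to analyze. We instead compute the integrated squared error, for which there is an exact formula, and pass to the largest error at the end. This shortens the analysis of multilevel inference and clarifies when its predicted speed-up is guaranteed.

# Introduction

Rate parameters of stochastic biochemical reaction networks are often inferred by *approximate Bayesian computation* (ABC), which keeps a proposed parameter when its simulated data fall within a threshold of the observations. Small thresholds are accurate but expensive. Warne et al. [1] combine several thresholds by *multilevel Monte Carlo* (MLMC) [2, 3] to estimate the posterior *cumulative distribution function* (CDF). Their main theoretical result [1, Equations (22), (25) and (26)] is that, for $\beta<\gamma$, the cost bound for a *root mean squared error* (RMSE) of order $h$ improves from $O(h^{-2-\gamma/\alpha}\log h^{-1})$ to

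$$O\big(h^{-2-(\gamma-\beta)/\alpha}\log h^{-1}\big). \tag{1}$$

That analysis is based on Giles et al. [4] (see also [5]), the closest earlier work. There, the indicator functional is smoothed and evaluated on a grid. The largest error is then controlled by the type 2 inequality for $\mathbb{R}^N$ with the maximum norm, a tool from Banach space theory that introduces a factor $\log N$. Heinrich [6] first used this inequality for MLMC, and Kirchner et al. [7] give a recent general treatment of type constants. Jasra et al. [8] give a short cost calculation for multilevel ABC, but for a single expectation, where no maximum arises.

In this study, we avoid the type inequality. The squared $L^2$ distance between two indicator functions is bounded by a multiple of the $\ell_1$ distance between their corners, and this is exactly the distance that the strong convergence assumption controls. Variances add in $L^2$, and smoothing maps $L^2$ boundedly into the maximum norm. These facts give Theorem 1, which is Equation (1) without its logarithm, at a fixed smoothing width (up to the smoothing bias) or on a randomly translated grid of fixed spacing.

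The ingredients are classical. The indicator identity underlies the Cramér and energy distances [9], and Hilbert space MLMC and the sample allocation are standard [2, 3, 10]. Random translation is borrowed from quadrature [11]. Our contribution is to combine them so that no probabilistic maximal inequality is needed.

We do not prove Equation (1) for the exact CDF on every grid from the three rate assumptions alone, because that statement is false (Proposition 3). The derivation in [1] passes through a pointwise variance estimate, its Equation (27), which the authors note requires smoothing. However, the constant obtained from smoothing depends on the smoothing width. One can either fix the width or assume that the estimate holds with a uniform constant. Theorem 1 covers the first reading and Proposition 2 covers the second. Our comparisons are with the main text of [1], as its appendices were not available to us. No result from [1], or from the other references, is used in the proofs.

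# Methods

In this section, we define the estimator, list the assumptions and prove the cost bound.

## The multilevel estimator

Let $\boldsymbol\theta\in\mathbb{R}^M$ have the posterior distribution, with CDF $F$. Let $\boldsymbol\theta_\ell$ have the ABC posterior distribution at threshold $\epsilon_\ell=\epsilon_0K^{-\ell}$, $K\ge2$, with CDF $F_\ell$. Put $I_x(s)=1$ if $x_j\le s_j$ for every $j$, and $I_x(s)=0$ otherwise. With

$$\Delta_0=I_{\boldsymbol\theta_0},\qquad \Delta_\ell=I_{\boldsymbol\theta_\ell}-I_{\boldsymbol\theta_{\ell-1}}\quad(\ell\ge1),$$

the estimator of [1] is

$$\hat F=\sum_{\ell=0}^{L}\frac1{n_\ell}\sum_{i=1}^{n_\ell}\Delta_\ell^{(i)}, \tag{2}$$

where the $\Delta_\ell^{(i)}$ are mutually independent copies of the $\Delta_\ell$. The means telescope, so $\mathbb{E}[\hat F]=F_L$.

Fix a compact box $R$. In [1] it contains the support of the posterior, but we do not need this. The error on a finite grid $G$ is

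$$\mathrm{RMSE}(\hat F;G)=\Big(\mathbb{E}\Big[\max_{s\in G}|\hat F(s)-F(s)|^2\Big]\Big)^{1/2}.$$

## Smoothing

Let $\xi$ be any Lipschitz function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. This includes the piecewise polynomials of [4, 5] and the cubic used for ABC in [12]. For a width $0<\delta\le1$, the smoothed estimator $\hat F_\delta$ is obtained by replacing $I_x(s)$ with $\prod_j\xi((x_j-s_j)/\delta)$ in Equation (2).

Define

$$Tf(s)=\int f(s+u)\,\phi(u)\,\mathrm du,\qquad \phi(u)=\prod_{j=1}^M\frac{-\xi'(u_j/\delta)}{\delta}. \tag{3}$$

Integrating each factor over $u_j\ge x_j-s_j$ gives $TI_x(s)=\prod_j\xi((x_j-s_j)/\delta)$. Hence $\hat F_\delta=T\hat F$. The kernel $\phi$ vanishes outside $[-\delta,\delta]^M$, and $\int\phi^2=\delta^{-M}(\int\xi'^2)^M$. We write $b_\delta=\sup_R|TF-F|$ for the smoothing bias, which would remain even with unlimited exact posterior samples.

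## Assumptions

We write $A\lesssim B$ for $A\le cB$. Constants $c$ may depend on $M$, $R$, $K$, $\xi$ and the exponents and constants in the hypotheses, but never on $h$, $\ell$, $\delta$ or the grid. The assumptions of [1] are that, for some $\alpha,\beta,\gamma>0$:

1. $\sup_s|F_\ell(s)-F(s)|\lesssim K^{-\alpha\ell}$;
2. $\mathbb{E}\big[|\boldsymbol\theta_\ell-\boldsymbol\theta|_1\big]\lesssim K^{-\beta\ell}$;
3. one draw of $(\boldsymbol\theta_\ell,\boldsymbol\theta_{\ell-1})$, or of $\boldsymbol\theta_0$ when $\ell=0$, has expected cost $\lesssim K^{\gamma\ell}$.

Two conventions are implicit in [1]. Assumption 1 is uniform in $s$, and the pairs in Assumption 3 come from the joint distribution in Assumption 2. Throughout, cost means expected sampling cost.

## Theoretical performance gain

For $0<h\le1/2$, set

$$C(h)=\begin{cases}h^{-2-(\gamma-\beta)/\alpha},&\beta<\gamma,\\ h^{-2}(\log h^{-1})^2,&\beta=\gamma,\\ h^{-2},&\beta>\gamma.\end{cases}$$

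**Theorem 1.** *Under Assumptions 1–3, for each $0<h\le1/2$ there are $L$ and $n_0,\dots,n_L$, with cost $\lesssim C(h)$, such that the following hold for every $0<\delta\le1$.*

*(a) The smoothed estimator satisfies*

$$\Big(\mathbb{E}\Big[\sup_{s\in R}|\hat F_\delta(s)-F(s)|^2\Big]\Big)^{1/2}\le b_\delta+c\,\delta^{-M/2}h.$$

*In particular, this bounds its RMSE on every grid in $R$, however fine.*

*(b) Let the nodes of $G\subset R$ be at least $\delta$ apart in the maximum norm, and let $U$ be uniform on $[0,\delta)^M$ and independent of the samples. With the expectation also taken over $U$, the unsmoothed estimator satisfies*

$$\mathrm{RMSE}(\hat F;G+U)\le c\,\delta^{-M/2}h.$$

**Proof.** Let $\|\cdot\|$ be the $L^2$ norm on the box $Q=R+[-1,1]^M$.

*Integrated error.* If $I_x(s)\ne I_y(s)$, then some $s_j$ lies between $x_j$ and $y_j$. For each $j$, such points form a slab of $Q$ of thickness at most $|x_j-y_j|$. Therefore

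$$\|I_x-I_y\|^2\lesssim|x-y|_1, \tag{4}$$

and Assumption 2 gives $\mathbb{E}\|I_{\boldsymbol\theta_\ell}-I_{\boldsymbol\theta}\|^2\lesssim K^{-\beta\ell}$. The triangle inequality now gives $\mathbb{E}\|\Delta_\ell\|^2\lesssim K^{-\beta\ell}$, the case $\ell=0$ being trivial. Jensen's inequality gives $\|F_\ell-F\|^2\lesssim K^{-\beta\ell}$. Together with Assumption 1, this yields $\|F_\ell-F\|\lesssim K^{-a\ell}$ for $a=\max(\alpha,\beta/2)$. Integrating the scalar bias–variance identity over $Q$, we obtain

$$\mathbb{E}\|\hat F-F\|^2=\|F_L-F\|^2+\sum_{\ell=0}^L\frac1{n_\ell}\int_Q\mathrm{Var}[\Delta_\ell(s)]\,\mathrm ds\lesssim K^{-2aL}+\sum_{\ell=0}^L\frac{K^{-\beta\ell}}{n_\ell}. \tag{5}$$

*Sample numbers.* Choose

$$L=\lceil a^{-1}\log_Kh^{-1}\rceil,\qquad S=\sum_{\ell=0}^LK^{(\gamma-\beta)\ell/2},\qquad n_\ell=\big\lceil h^{-2}SK^{-(\beta+\gamma)\ell/2}\big\rceil. \tag{6}$$

Each of the two terms on the right of Equation (5) is then at most $h^2$, so

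$$\mathbb{E}\|\hat F-F\|^2\lesssim h^2. \tag{7}$$

Since $K^{\beta L}\le K^{2aL}\lesssim h^{-2}$, the cost, including rounding, is at most a constant times

$$\sum_{\ell=0}^Ln_\ell K^{\gamma\ell}\le h^{-2}S^2+\sum_{\ell=0}^LK^{\gamma\ell}\le(h^{-2}+K^{\beta L})S^2\lesssim h^{-2}S^2. \tag{8}$$

If $\beta<\gamma$, then $S^2\lesssim K^{(\gamma-\beta)L}\lesssim h^{-(\gamma-\beta)/\alpha}$. If $\beta=\gamma$, then $S=L+1$, and if $\beta>\gamma$, then $S\lesssim1$. In every case $h^{-2}S^2\lesssim C(h)$.

*Largest error.* Put $e=\hat F-F$. The Cauchy–Schwarz inequality in Equation (3) gives

$$\sup_R|\hat F_\delta-F|\le b_\delta+\sup_R|Te|\le b_\delta+c\,\delta^{-M/2}\|e\|.$$

In part (b), the cubes $s+[0,\delta)^M$, $s\in G$, are disjoint subsets of $Q$, so

$$\mathbb{E}_U\Big[\max_{s\in G}e(s+U)^2\Big]\le\sum_{s\in G}\delta^{-M}\int_{s+[0,\delta)^M}e^2\le\delta^{-M}\|e\|^2.$$

Both parts now follow from Equation (7). ∎

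For comparison, standard ABC rejection averages $\lceil h^{-2}\rceil$ independent copies of $I_{\boldsymbol\theta_L}$. It has the same bias and pointwise variance at most $h^2$. It therefore satisfies Equation (7), and hence (a) and (b), at cost $\lesssim h^{-2}K^{\gamma L}\lesssim h^{-2-\gamma/\alpha}$. The asymptotic gain is defined in [1] as the ratio of the two upper bounds. For $\beta<\gamma$, it is

$$\frac{h^{-2-\gamma/\alpha}}{h^{-2-(\gamma-\beta)/\alpha}}=h^{-\beta/\alpha}. \tag{9}$$

Part (b) involves no smoothing bias and leaves the estimator unchanged. It uses only the freedom to position the grid. By Markov's inequality, for each $h$ at least 99% of the deterministic offsets $u\in[0,\delta)^M$ satisfy $\mathrm{RMSE}(\hat F;G+u)\le10c\,\delta^{-M/2}h$.

# Results

In this section, we examine what happens when the grid is prescribed, or when the resolution is refined as $h\to0$. The proof of Theorem 1 does not depend on this material.

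## Performance on arbitrary grids

The variance estimate in [1, Equation (27)] is

$$\mathrm{Var}[\Delta_\ell(s)]\le VK^{-\beta\ell}\qquad\text{for all }\ell\text{ and }s. \tag{10}$$

If the ABC posteriors have densities, the same estimate for the smoothed increments, with $V$ independent of $\delta$, implies Equation (10) on letting $\delta\to0$. Taking it as a hypothesis removes all restrictions on the grid.

**Proposition 2.** *Suppose that Assumptions 1 and 3 and Equation (10) hold. For $0<h\le1/2$ and $N\ge1$, there are $L$ and $n_0,\dots,n_L$, with cost $\lesssim C(h)\log(3N)$, such that*

$$\mathrm{RMSE}(\hat F;G)\le ch,\qquad \mathrm{RMSE}(\hat F_\delta;G)\le b_\delta+ch$$

*for every $N$-point set $G\subset R$ and every $0<\delta\le1$. Standard ABC rejection attains the same bounds at cost $\lesssim h^{-2-\gamma/\alpha}\log(3N)$.*

For $\beta<\gamma$ and $N$ polynomial in $h^{-1}$, these are the two cost bounds of [1], and their ratio is again Equation (9). The proof, in Appendix S1, is the classical exponential moment argument for scalar sums [13].

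Assumption 2 does give Equation (10) with $\beta/2$ in place of $\beta$, provided that the posterior has bounded marginal densities. This type of estimate is due to Avikainen [14]. If $I_{\boldsymbol\theta_\ell}(s)\ne I_{\boldsymbol\theta}(s)$ and $r>0$, then either $|\theta_j-s_j|\le r$ for some coordinate $\theta_j$ of $\boldsymbol\theta$, or $|\boldsymbol\theta_\ell-\boldsymbol\theta|_1>r$. The probability of this is $\lesssim r+K^{-\beta\ell}/r$. Taking $r=K^{-\beta\ell/2}$ gives $\mathbb{E}[\Delta_\ell(s)^2]\lesssim K^{-\beta\ell/2}$. For such posteriors, and $\beta<2\gamma$, Assumptions 1–3 therefore give an RMSE of order $h$ on any $N$-point grid at cost

$$\lesssim h^{-2-(\gamma-\beta/2)/\alpha}\log(3N). \tag{11}$$

## Failure of the unrestricted bound

**Proposition 3.** *There is an ABC problem with posterior uniform on $[-1,1]$, and a coupled rejection sampler satisfying Assumptions 1–3 with $\alpha=\beta=1$ and $\gamma=2$, that has the following property. Let $R=[-2,2]$. For all sufficiently small $h$ and all choices of $L$ and $n_\ell$, either of the conditions below forces the cost to be $\gtrsim h^{-7/2}$:*

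*(i) $\mathrm{RMSE}(\hat F;G)\le h$ for a grid with a node in $[0,\sqrt h/2]$;*

*(ii) $\mathbb{E}[\sup_R|\hat F_\delta-F|^2]\le h^2$ for some $0<\delta\le1$, which may depend on $h$.*

The proof is in Appendix S2. For these exponents, Equation (1) would give $O(h^{-3}\log h^{-1})$. Case (i) includes any fixed grid containing $0$, and any sufficiently fine regular grid whatever its offset. Thus neither the translation nor the dependence on the spacing can be dropped from Theorem 1(b), and the power of $h$ in Equation (11) is attained. Case (ii) shows that tuning the smoothing width does not restore Equation (1) under Assumptions 1–3 alone.

# Conclusion

In this study, we obtain the multilevel ABC cost bound at fixed resolution from one geometric inequality, Equation (4), and the bias–variance identity. The argument works in any parameter dimension, needs no relation between $\alpha$ and $\beta$, and removes the logarithm from Equation (1). On arbitrary grids of polynomial size, the original bound holds under Equation (10) and can fail without it.

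Two limitations remain. The factor $\delta^{-M/2}$ in Theorem 1 is not optimized, and it matters if $\delta$ shrinks with $h$. Also, as in [1], the efficient coupling in Assumptions 2 and 3 is a hypothesis. We have not shown that any particular sampler for a reaction network provides it.

## References

1. Warne DJ, Baker RE, Simpson MJ. Accelerating computational Bayesian inference for stochastic biochemical reaction network models using multilevel Monte Carlo sampling. Preprint; 2016.
2. Giles MB. Multilevel Monte Carlo path simulation. Operations Research. 2008;56(3):607–617.
3. Giles MB. Multilevel Monte Carlo methods. Acta Numerica. 2015;24:259–328.
4. Giles MB, Nagapetyan T, Ritter K. Multilevel Monte Carlo approximation of distribution functions and densities. SIAM/ASA Journal on Uncertainty Quantification. 2015;3:267–295.
5. Giles MB, Nagapetyan T, Ritter K. Adaptive multilevel Monte Carlo approximation of distribution functions. 2017; arXiv:1706.06869.
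6. Heinrich S. Monte Carlo complexity of global solution of integral equations. Journal of Complexity. 1998;14:151–175.
7. Kirchner K, Nobile F, Schwab C, Vanzan T. Optimized multilevel Monte Carlo methods in Banach spaces. 2026; arXiv:2605.24620.
8. Jasra A, Jo S, Nott D, Shoemaker C, Tempone R. Multilevel Monte Carlo in approximate Bayesian computation. 2017; arXiv:1702.03628.
9. Székely GJ, Rizzo ML. Energy statistics: a class of statistics based on distances. Journal of Statistical Planning and Inference. 2013;143:1249–1272.
10. Barth A, Schwab C, Zollinger N. Multi-level Monte Carlo finite element method for elliptic PDEs with stochastic coefficients. Numerische Mathematik. 2011;119:123–161.
11. Cranley R, Patterson TNL. Randomization of number theoretic methods for multiple integration. SIAM Journal on Numerical Analysis. 1976;13:904–914.
12. Warne DJ, Baker RE, Simpson MJ. Multilevel rejection sampling for approximate Bayesian computation. Computational Statistics and Data Analysis. 2018; arXiv:1702.03126.
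13. Boucheron S, Lugosi G, Massart P. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press; 2013.
14. Avikainen R. Convergence rates for approximations of functionals of SDEs. 2007; arXiv:0712.3635.

# Supporting Information

## S1. Proof of Proposition 2

*Bias.* For $\ell\ge1$, let $m_\ell=F_\ell(s)-F_{\ell-1}(s)$. Since $\Delta_\ell(s)\in\{-1,0,1\}$,

$$\mathrm{Var}[\Delta_\ell(s)]=\mathbb{E}|\Delta_\ell(s)|-m_\ell^2\ge|m_\ell|(1-|m_\ell|).$$

By Assumption 1, $|m_\ell|\le1/2$ for all large $\ell$, uniformly in $s$. Equation (10) thus gives $|m_\ell|\lesssim K^{-\beta\ell}$. Summing over $\ell>L$ and using Assumption 1 again, we obtain $\sup|F_L-F|\lesssim K^{-aL}$, where now $a=\max(\alpha,\beta)$. Define $L$ and $S$ by Equation (6) with this $a$. Then the bias is $\lesssim h$, and $K^{\beta L}\lesssim h^{-1}$.

*Cost.* Put $\lambda=\log(3N)\ge1$, $t=\lambda/h$ and

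$$n_\ell=\big\lceil\lambda h^{-2}SK^{-(\beta+\gamma)\ell/2}+2t\big\rceil.$$

As in Equation (8), the cost is $\lesssim(\lambda h^{-2}+3tK^{\beta L})S^2\lesssim\lambda C(h)$.

*Sampling error.* For each $s\in\mathbb{R}^M$, the variable $t(\hat F(s)-F_L(s))$ is a sum of independent centered terms, each of absolute value at most $2t/n_\ell\le1$. Their variances sum to at most $t^2Vh^2/\lambda=V\lambda$. The inequality $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, therefore gives

$$\mathbb{E}\big[\exp\big(\pm t(\hat F(s)-F_L(s))\big)\big]\le\exp(V\lambda).$$

Let $W=\max_G|\hat F-F_L|$ and $Z=tW-(V+1)\lambda$. Summing over the $2N\le\exp(\lambda)$ choices of node and sign shows that $\mathbb{E}[\exp(Z)]\le1$. Since $\max(Z,0)^2\le\exp(Z)$,

$$\big(\mathbb{E}[W^2]\big)^{1/2}\le\frac{(V+1)\lambda+1}{t}\le(V+2)h.$$

Hence $\mathrm{RMSE}(\hat F;G)\lesssim h$ for every $N$-point set $G\subset\mathbb{R}^M$.

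*Smoothing.* For $G\subset R$, Equation (3) and Minkowski's inequality give

$$\mathrm{RMSE}(\hat F_\delta;G)\le b_\delta+\int\mathrm{RMSE}(\hat F;G+u)\,|\phi(u)|\,\mathrm du\le b_\delta+ch,$$

because $\int|\phi|$ does not depend on $\delta$.

For standard ABC rejection, take $\lceil2\lambda h^{-2}\rceil$ samples at level $L$. The last two steps apply with $V=1$, and the cost is $\lesssim\lambda h^{-2-\gamma/\alpha}$. ∎

## S2. Proof of Proposition 3

*The model.* Let $X$ be uniform on $[-1,1]$, and let the data $Y=(Y_1,Y_2)$ be uniform on $[0,1]^2$ and independent of $X$. Let the parameter be $k=X+Y_1$. The joint law of $(k,Y)$ specifies a prior and a likelihood. The observation is $Y=0$ and the distance from it is $\max(Y_1,Y_2)$.

The posterior is the law of $X$. At threshold $\epsilon\le1$, a proposal is accepted with probability $\epsilon^2$. The ABC posterior is the law of $X+\epsilon\eta$, where $\eta$ is uniform on $[0,1]$ and independent of $X$.

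*The coupling.* Set $\epsilon_\ell=4^{-\ell}$ and $w_\ell=2^{-\ell}$. Let $\sigma_\ell(x)=-x$ for $|x|\le w_\ell$ and $\sigma_\ell(x)=x$ otherwise. This involution preserves the law of $X$, so we may take

$$\theta=X,\qquad\theta_\ell=\sigma_\ell(X)+\epsilon_\ell\eta.$$

Then $\sup|F_\ell-F|\le\epsilon_\ell/2$ and $\mathbb{E}|\theta_\ell-\theta|\le w_\ell^2+\epsilon_\ell/2=3\epsilon_\ell/2$.

To draw a pair, run rejection sampling at level $\ell$ until $(k,Y)$ is accepted, and return

$$\theta_\ell=k,\qquad\theta_{\ell-1}=\sigma_{\ell-1}(\sigma_\ell(k-Y_1))+4Y_1.$$

This pair has the required joint law and takes $\epsilon_\ell^{-2}$ proposals on average. Assumptions 1–3 therefore hold with $\alpha=\beta=1$ and $\gamma=2$.

*The variance.* Let $\ell\ge3$, so that $\epsilon_{\ell-1}\le w_\ell/2$. The events $w_\ell<X<2w_\ell$ and $-2w_\ell<X<-w_\ell$ each have probability $w_\ell/2$. On both, $X$ is reflected by $\sigma_{\ell-1}$ but not by $\sigma_\ell$. Consequently $\theta_\ell$ and $\theta_{\ell-1}$ lie on opposite sides of $[-w_\ell/2,w_\ell/2]$.

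If $|s|+\delta\le w_\ell/2$, the increment $T\Delta_\ell(s)$ thus equals $-1$ on the first event and $1$ on the second. Hence

$$\mathrm{Var}[T\Delta_\ell(s)]\ge w_\ell. \tag{12}$$

This includes the unsmoothed case, which we denote by $\delta=0$, with $T$ the identity.

*The cost.* Suppose that $\epsilon_L\le Ah$ for a constant $A\ge4$, and that the mean squared error is at most $h^2$ at a point $s$ with $|s|+\delta\le\sqrt h/2$. Let $\ell\le L$ be the first level with $\epsilon_\ell\le Ah$. For small $h$ we have $\ell\ge3$ and $\epsilon_\ell>Ah/4\ge h$, so Equation (12) applies. By independence, $w_\ell/n_\ell\le h^2$. The cost is therefore at least

$$n_\ell\epsilon_\ell^{-2}\ge h^{-2}\epsilon_\ell^{-3/2}\ge A^{-3/2}h^{-7/2}.$$

It remains to verify these suppositions in the two cases.

*Case (i).* For $0\le s\le1$ we have $F_L(s)=F(s)-\epsilon_L/4$. The error bound at the given node forces $\epsilon_L\le4h$, as required.

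*Case (ii).* Put $H=\mathbb{E}[\hat F_\delta]$, $m=\max(\delta,\epsilon_L)$ and $B=2\|\xi'\|_\infty\ge1$. Then $H=F*\kappa$, where $\kappa$ is the convolution of $u\mapsto\phi(-u)$ with the uniform density on $[0,\epsilon_L]$. We have

$$|\kappa|\le\min\big(\|\phi\|_\infty,\ \|\phi\|_1/\epsilon_L\big)\le B/m.$$

Since $H''(s)=(\kappa(s+1)-\kappa(s-1))/2$, also $|H''|\le B/m$.

Consider centered second differences at $-1$ with step $\tau=m/(4B)\le1/4$. That of $F$ equals $\tau/2$, while that of $H$ is at most $B\tau^2/m=\tau/4$. Condition (ii) gives $|H-F|\le h$ on $R$, so $\tau/4\le4h$. Thus $\max(\delta,\epsilon_L)\le64Bh$. For small $h$, the suppositions hold with $s=0$ and $A=64B$. ∎
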